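# WHICH TASKWISE STRUCTURE MAKES LOCAL VALIDATION CHEAP?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which assumptions about individual tasks allow a composition of $k$ text updates to be validated by running at most $s$ updates at a time, and at what cost? The answer was known for additive gains. We give it for every taskwise assumption on finitely many scores that survives bundling updates, dropping them and absorbing them into the parent. One integer governs the cost. It is the *unanimity order* $a$, the largest number of bundles that can change an outcome together when no proper subcollection changes it. If $a$ is infinite, even all proper subsets fail to identify the full gain. If $a$ is finite, subsets of bounded size identify it. Whenever size $s$ suffices, the minimax cost is then $(k/s)^a\epsilon^{-2}\log(1/\delta)$, up to a factor $O(\log^{a+2}(2k/s))$. The upper bound rests on a theorem about arbitrary functions on the Boolean cube. Excluding unanimities of order $a+1$ is enough to compute the value at the full set exactly, from $\widetilde O(k^a)$ queries of bounded size. Learning the function can require $k^{\Omega(2^a/\log a)}$ queries. We also determine the exponents of designs that fix their queries on each task in advance, or run one candidate per task. The first can be nearly exponential in $a$, and the second can be infinite when $a=1$.

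## 1 INTRODUCTION

A prompt optimizer has produced many edits to one system, and all of them are to be shipped together. Versions containing a few edits can be tested. On some tasks one good edit secures success and further edits add nothing. On others, one instruction overrides another, or two edits help only when both are present. None of these behaviors is additive. Can the small versions still tell us how the combined system performs, and how many must be run?

Anonymous (2026) formalized this problem, motivated by prompt merging in GEPA (Agrawal et al., 2026). That paper shows that singleton queries cost a factor $k^2$ when gains add in expectation, and a factor $k$ when they add on every task. It also shows that local results need not identify the full gain when nothing is assumed. Its data contradict additivity: the additive proxy exceeds the observed gain in all 13 recorded merges. The assumptions lying between taskwise additivity and no structure were left unexplored.

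We classify them. Our requirement is that an assumption describe updates in general, so that it still holds when several updates are treated as one, or when an updated artifact becomes the new parent.

**Why unanimity sets the cost.** Suppose that $a$ updates can be inert in every proper combination and decisive together. A validator must then search for them, which takes about $(k/s)^a$ queries of size $s$. We prove that this is the only obstruction. Every assumption can be exploited at the cost of searching for its largest unanimity, up to logarithms (Theorem 5). If running $j$ updates has price $j^\beta$, local validation is asymptotically cheaper than full execution exactly when $\beta>a$.

**How the full outcome is recovered without an algebraic model.** Bounded unanimity supplies no interpolation formula, and it leaves far too many responses to learn within our budget. We instead grow a small pool of updates and query sets with at most $a$ updates outside it. Two Ramsey-type lemmas show that a pool of logarithmic expected size forces the full outcome (Theorem 2).

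**When revisiting a task matters.** The population upper bounds of Anonymous (2026) run one candidate on each fresh task, and their lower bounds show that reuse cannot improve the rates. Among the binary models considered here, this design has the optimal exponent only in the additive case (Theorem 7).

**Related work.** The query model and the stopped-transcript testing argument come from Anonymous (2026). Our main lower bound extends that paper's hidden-update construction. Low-degree polynomials and low-sensitivity functions are determined by their values on a Hamming ball (Gopalan et al., 2016). Querying the whole ball is the general method previously available, and we show that its exponent can be far from optimal. Function classes closed under substitutions are studied by Pippenger (2002), and their learnability with polynomially many queries by Hellerstein et al. (1996).

The principle that a largest AND should determine an exponent has a history in the sparsification of constraint satisfaction problems. It fails there in the worst case (Brakensiek & Guruswami, 2025), while a version holds for random multipartite instances (Brakensiek et al., 2026). Those results concern a fixed predicate of bounded arity, whereas our response is an unknown function of all $k$ updates.

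Our algorithm uses the reweighting scheme of Clarkson (1995) and the symmetry argument behind the sampling lemma of Gärtner & Welzl (2001). The usual analysis needs a basis of bounded size, as in violator spaces (Gärtner et al., 2008). No such basis is given here, and Lemmas 3 and 4 replace it. Our preliminary recurrence lemma is a finite analogue of the intersection property of IP\* sets (Furstenberg, 1981).

## 2 CLOSED MODELS AND THEIR THREE ORDERS

Let $\Sigma\subset[0,1]$ be a set of $q\ge2$ scores, any two at least $\gamma$ apart. Binary outcomes have $q=2$ and $\gamma=1$. A *response* on a finite set $E$ is a function $f:2^E\to\Sigma$. Task $Z$ has a response $f_Z$ on $[k]$, where $f_Z(S)$ scores the artifact built from the updates in $S$. The target is
$$\mu=\mathbb E\,[f_Z([k])-f_Z(\varnothing)].$$

A validator draws independent tasks with uninformative identifiers. It sees $f_Z(\varnothing)$ for free and pays for each other value. It may choose queries adaptively, revisit tasks and stop at an almost surely finite random time. For every law allowed by the model, it must estimate $\mu$ within $\epsilon$ with probability at least $1-\delta$. Its cost is its worst-case expected expenditure. Throughout, $0<\delta\le1/4$ and
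$$\Lambda=\epsilon^{-2}\log(1/\delta).$$
We ask for an estimate because some models fix the sign of $\mu$. Appendix B.5 treats the sign test.

**Cubes and minors.** An *$n$-cube* $(A;P_1,\dots,P_n)$ consists of pairwise disjoint, possibly empty sets of updates. We call $A$ its base and the $P_i$ its blocks. Its vertices are $A\cup P_I$ for $I\subseteq[n]$, where $P_I=\bigcup_{i\in I}P_i$. The vertex with $I=[n]$ is the *top*, and the others are *proper*. The response $I\mapsto f(A\cup P_I)$ is a *minor* of $f$. It takes $A$ as the parent, treats each block as one update and drops the remaining updates.

A *closed model* $\mathcal F$ is a family of responses containing all minors of its members. We assume that it has a nonconstant member, and write $\mathcal F_k$ for its members on $[k]$. The model allows every law with $f_Z\in\mathcal F_k$ almost surely.

**Three orders.** A *unanimity of order $n\ge1$* is a response on $[n]$ with one value on all proper subsets and a different value on $[n]$. Define, allowing the value $\infty$:

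- the **unanimity order** $a$, the largest order of a unanimity in $\mathcal F$;
- the **identification radius** $b$, the largest $n$ for which two members of $\mathcal F_n$ differ at $[n]$ and nowhere else;
- the **degree** $d$, the largest real multilinear degree of a member of $\mathcal F$.

Let $\mathcal U_a$ consist of all responses with no unanimity minor of order $a+1$. It is closed and contains every closed model of unanimity order $a$. Membership of $f$ in $\mathcal U_a$ says exactly this:
$$\text{if $f$ is constant on the proper vertices of an $(a+1)$-cube, it has the same value at the top.}\tag{1}$$

Table 1: Closed binary models, with $w\ge2$. Appendix C verifies the entries. On two branches, the saturating rule is the clipped predictor of Anonymous (2026).

| Behavior on each task | $a$ | $b$ | $d$ |
|---|---|---|---|
| Gains add on every subset | 1 | 1 | 1 |
| Saturating: the parent outcome flips if and only if some effective update is present | 1 | 1 | $\infty$ |
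| Priority: the highest-ranked effective update present dictates the outcome | 1 | 2 | $\infty$ |
| Degree at most $w$ | $w$ | $w$ | $w$ |
| Success means containing one of a list of sets of size at most $w$ | $w$ | $w$ | $\infty$ |
| Anything in $\mathcal U_w$ | $w$ | $\ge\lfloor 2^w/\log_2(w+3)\rfloor$ | $\infty$ |
| An additive latent score is thresholded | $\infty$ | $\infty$ | $\infty$ |

**Proposition 1** (Identification). *Every closed model has $1\le a\le b\le d$. If $a$ is finite, then $b$ is bounded by a function of $a$ and $q$. For $1\le s<k$, the joint law of the outcomes on sets of size at most $s$ determines $\mu$ throughout the model if and only if $s\ge b$.*

The proof is in Appendix A.1. Querying every set of size at most $b$ reveals a task's full outcome at cost $O(k^b)$. The next section lowers the exponent to $a$.

## 3 BOUNDED UNANIMITY MAKES THE FULL OUTCOME CHEAP TO RECOVER

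**Theorem 2** (Exact reconstruction). *For all $a\ge1$ and $q\ge2$ there are constants $R,C$ and a randomized algorithm with the following property. Given query access to any $f\in\mathcal U_a$ on $[k]$, it returns $f([k])$ with probability one. It queries only sets of size at most $R$, and its expected number of queries is at most*
$$C\,k^a\log^{a+2}(2k).$$

To see how (1) can save queries, take $a=1$. If $f$ has the same value at $A$, $A\cup\{u,x\}$ and $A\cup\{v,y\}$, then it has that value at $A\cup\{u,v,x,y\}$. Suppose that $A$, $u$ and $v$ lie in a small pool. Three queries with at most one update outside the pool have then determined a value with two. The difficulty is to find one pool that permits enough such inferences for an arbitrary unknown response.

**Few groups of updates resist inference.** Let $f\in\mathcal U_a$ be a response on $E$. Call $T\subseteq E$ *critical* for $f$ if some $g\in\mathcal U_a$ on $E$ satisfies
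$$g(E)\ne f(E),\qquad g(Y)=f(Y)\ \text{ whenever }|Y\cap T|\le a.\tag{2}$$
In words, $f(E)$ cannot be deduced without running more than $a$ members of $T$ together.

**Lemma 3** (Few disjoint critical sets). *For every $\sigma\ge1$ there is $M=M(a,q,\sigma)$ such that no $f\in\mathcal U_a$ has $M$ pairwise disjoint critical sets of size at most $\sigma$.*

**A small set repeatedly exposes a wrong answer.** Enlarging the pool can create new unresolved values above it, so their number need not decrease. The next lemma provides a different measure of progress.

**Lemma 4** (A persistent witness). *There are constants $R,\sigma$, depending only on $a$ and $q$, with the following property. Suppose $f,g\in\mathcal U_a$ on $[k]$ differ at $[k]$, and let $W_1\subseteq\dots\subseteq W_t\subseteq[k]$. Then some set $K$ of size at most $\sigma$ satisfies $f(W_i\cup K)\ne g(W_i\cup K)$ for at least $2^{-R}t$ indices $i$.*

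The point is that $\sigma$ does not depend on the length of the chain or the sizes of its members.

**The reconstruction rule.** Take $R,\sigma$ from Lemma 4, then $M$ from Lemma 3, and set $N=2^{R+1}M$. Call a set *unresolved* if two members of $\mathcal U_a$ consistent with the values obtained so far differ on it. Give weight one to every $K\subseteq[k]$ with $|K|\le\sigma$, and put $W_0=\varnothing$. In round $t=1,2,\dots$:

1. Draw $K_1,\dots,K_N$ independently in proportion to the weights. Set $W_t=W_{t-1}\cup K_1\cup\dots\cup K_N$.
2. Obtain $f(S)$ for every $S\supseteq W_{t-1}$ with $|S\setminus W_t|\le a$.
3. Double the weight of every $K$ for which $W_t\cup K$ is unresolved.
4. If $[k]$ is resolved, return its value.

Lemma 3 makes the total weight grow slowly in expectation. While $[k]$ remains unresolved, Lemma 4 makes one weight grow at a faster exponential rate. The rule therefore stops after $O(\log k)$ expected rounds, each needing $O(k^a)$ values. Applying the rule to its own requests brings the query size down to $R$. Appendix A gives the complete proof.

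## 4 WHAT DOES LOCAL VALIDATION COST?

**Theorem 5** (Classification of closed models). *Let $\mathcal F$ be a closed model with finite unanimity order $a$. Let $b\le s\le k$ and $0<\epsilon\le\gamma/12$. The minimax expected number $Q$ of queries of size at most $s$ satisfies*
$$c\,\gamma^2\Big(\frac ks\Big)^{a}\Lambda\ \le\ Q\ \le\ C\Big(\frac ks\Big)^{a}\log^{a+2}\Big(\frac{2k}{s}\Big)\Lambda.$$
*Here $c>0$ is universal and $C$ depends only on $a$ and $q$.*

Together with Proposition 1, this covers every closed model and every query size. The radius $b$ decides whether local validation is possible, and the order $a$ decides its cost. In particular, the exponent is always an integer.

For the upper bound, bundle the updates into $O(k/s)$ blocks, apply Theorem 2 on each of $O(\Lambda)$ tasks, and average. For the lower bound, plant a unanimity on a fresh random $a$-subset in a fraction of the tasks. A query of size $j$ carries information $O(\epsilon^2\gamma^{-2}(j/k)^a)$ about that fraction, whatever has been asked before. Appendices B.1 and B.2 prove both bounds and the following priced version.

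**Corollary 6** (Local and full queries at declared prices). *Under the same assumptions, let a query of size $j$ cost $c_j$, where $0<c_1\le\dots\le c_k$. Put*
$$G=\min_{a\le j\le k}c_j\,(k/j)^a.$$
*The minimax expected cost lies between $c\gamma^2G\Lambda$ and $C(c_b/c_a)\,G\log^{a+2}(2k)\,\Lambda$.*

**How fast prices must grow.** Full execution corresponds to $j=k$. For $c_j=j^\beta$ with fixed $\beta\ge0$, we have $G=\Theta(k^{\min\{a,\beta\}})$. Local validation thus saves a polynomial factor when $\beta>a$, and at most a constant factor otherwise. With linear prices, no closed model gives an asymptotic saving. With quadratic prices, precisely the models with $a=1$ do. These include saturation and priority as well as additivity.

**Approximate structure.** Suppose that a fraction $\zeta$ of tasks violates the model. Abort a reconstruction if its answers contradict the model or it exceeds twice its expected-cost bound. Make up to $\lceil\log_2(1/\epsilon)\rceil$ attempts, and report the parent score if all abort. By Markov's inequality, a conforming task is recovered exactly except with probability $\epsilon$. The bias is therefore at most $\zeta+\epsilon$. We obtain accuracy $\zeta+2\epsilon$, with the upper bound multiplied by $O(1+\zeta\log(1/\epsilon))$.

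## 5 REVISITING A TASK CHANGES THE EXPONENT

A *batch* validator commits to all its queries on a task after seeing only the parent outcome there. A *one-candidate* validator makes at most one query per task. Both may adapt across tasks.

**Theorem 7** (Restricted designs). *Let $\mathcal F$ be a closed model, and count queries of size at most $s\le k$.*

1. *If $b\le s$ and $0<\epsilon\le\gamma/12$, the minimax cost of batch validation is $\Theta((k/s)^b\Lambda)$. The constants depend only on $b$ and $\gamma$.*
2. *Suppose outcomes are binary. If $d\le s$ and $0<\epsilon\le2^{-d}/9$, the minimax cost of one-candidate validation is $\Theta((k/s)^{2d-1}\Lambda)$. The constants depend only on $d$. If $d=\infty$ and $s$ is fixed, no bound $Ck^C\Lambda$ holds for all $k$ and $\epsilon$.*

Appendices B.3 and B.4 give the proofs. The three exponents satisfy $a\le b\le2d-1$, and they all coincide only when $d=1$. That case is the factor $k$ of Anonymous (2026). Under saturation, $k$ singleton queries on one task reveal its full outcome, yet one-candidate designs admit no polynomial factor. Under priority, adapting within a task lowers the exponent from two to one. This last gap can be much larger.

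**Proposition 8** (Validation without learning). *Let $w\ge2$ and $n=\lfloor2^w/\log_2(w+3)\rfloor$. The binary model $\mathcal U_w$ has $a=w$ and $b\ge n$. For $k\ge n$, it has at least $2^{\lfloor k/n\rfloor^n}$ members on $[k]$.*

The proof is in Appendix C. Each query returns one bit, so learning a response in this model takes $\Omega_w(k^n)$ queries, even if their size is unrestricted. Theorem 2 finds the full outcome with $\widetilde O(k^w)$ local queries.

## 6 DISCUSSION AND CONCLUSION

To assess a closed taskwise assumption, it is enough to ask how large a unanimity it permits. Unbounded unanimity rules out local validation, as happens for a thresholded additive score. Bounded unanimity permits it and fixes the exponent of its cost. Interaction degree governs the narrower class of designs that run one candidate per task.

**Limitations and future work.** The constants in Theorem 2 come from iterated Ramsey bounds. We count executions, and do not charge for deciding which sets are resolved. The general algorithm therefore establishes the rate but is not a practical procedure. We do not know whether the logarithmic factor is needed when $a<b$; Theorem 7 removes it when $a=b$. The analysis assumes finitely many scores and reproducible outcomes on each task. Which unanimity orders describe real prompt updates is an empirical question that we have not studied.

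## A COMPLETE PROOF OF THE RECONSTRUCTION THEOREM

Constants in this appendix depend only on $a$ and $q$. We use the finite unions theorem (Graham et al., 1990, Section 3.4):

> For all $n,c$ there is an integer $\mathrm{FU}(n,c)$ with the following property. If $|E|\ge\mathrm{FU}(n,c)$ and the nonempty subsets of $E$ are colored with at most $c$ colors, then there are pairwise disjoint nonempty $I_1,\dots,I_n\subseteq E$ all of whose nonempty unions have the same color.

Set
$$\rho(m)=\mathrm{FU}(a+1,q^m),\qquad R=\rho(2),\qquad \sigma=\sum_{m=1}^{R}\rho(2^m).$$

### A.1 Simultaneous recurrence and identification

**Lemma 9.** *Consider at most $m$ responses in $\mathcal U_a$ on a common set $E$.*

1. *If $|E|\ge\rho(m)$, there is a nonempty $I\subseteq E$ such that each of them has the same value at $E\setminus I$ as at $E$.*
2. *There is $E'\subseteq E$ with $|E'|<\rho(m)$ such that each of them has the same value at $E'$ as at $E$.*
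3. *If two members of $\mathcal U_a$ differ at the top of an $n$-cube and agree at all its proper vertices, then $n<R$.*

*Proof.* For part 1, color each nonempty $I$ by the vector of values at $E\setminus I$. Take $I_1,\dots,I_{a+1}$ from the finite unions theorem. Consider the cube with these blocks and top $E$. Its proper vertices are the complements of the nonempty unions of blocks, so each response is constant on them. By (1), it has that value at $E$ too. Take $I=I_1$.

For part 2, choose a minimal $E'$ with the required values. If $|E'|\ge\rho(m)$, part 1 applied to the restrictions to $E'$ gives a smaller one. For part 3, if $n\ge R$, part 1 applied to the two minors gives a proper vertex at which they differ. ∎

*Proof of Proposition 1.* If $f(S)\ne f(\varnothing)$, the cube $(\varnothing;S)$ gives a unanimity of order one. Hence $a\ge1$. A unanimity differs only at the full set from its constant parent value, which is one of its minors. Hence $a\le b$. If two responses differ only at $[n]$, their difference has degree $n$. Hence $b\le d$. When $a$ is finite, Lemma 9(3) gives $b<R$.

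If two members of $\mathcal F$ differ at $S$, restrict them to a minimal subset of $S$ on which they differ. This subset has size at most $b$. Thus
$$\text{within $\mathcal F$, the value $f(S)$ is determined by the values on subsets of $S$ of size at most $b$.}\tag{3}$$
This proves identification for $s\ge b$.

If $s<b$, take two members on $[n]$, with $n>s$, that differ only at $[n]$. Move $n-s-1$ updates into the base and add $k-s-1$ empty blocks. The resulting members of $\mathcal F_k$ agree on all sets of size at most $s$ and differ at $[k]$. The point masses on them have the same local outcomes and different gains. ∎

### A.2 Proof of Lemma 3

Let $T_1,\dots,T_M$ be pairwise disjoint critical sets of size at most $\sigma$, with witnesses $g_1,\dots,g_M$ as in (2). A *state of height $j$* is a pair $(Y,J)$, with $Y\subseteq E$ and $J\subseteq[M]$, such that
$$g_i(Y)\ne f(Y)\quad\text{and}\quad|Y\cap T_i|\le j\qquad\text{for all }i\in J.$$
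Its *size* is $|J|$. The pair $(E,[M])$ is a state of height $\sigma$. By (2), no state of height zero has positive size.

We show that for every $n\ge1$ there is $\Phi(n)$ such that a state of height $j\ge1$ and size $\Phi(n)$ yields a state of height $j-1$ and size $n$. Taking $M$ to be the $\sigma$-fold iterate of $\Phi$ at $1$ then gives a contradiction.

Define $\nu_n,\nu_{n-1},\dots,\nu_1$, in that order, and then $\Phi(n)$, by
$$\nu_m=\rho\Big(2^{a+1}\big(n+\textstyle\sum_{l>m}\nu_l\big)\Big),\qquad \Phi(n)=\sum_{m=1}^n\nu_m.$$
Given a state $(Y_0,J)$ of height $j$ and size $\Phi(n)$, split $J$ into groups $J_1,\dots,J_n$ with $|J_m|=\nu_m$. We construct sets $Y_0\supseteq Y_1\supseteq\dots\supseteq Y_n$ and indices $i_m\in J_m$ such that, after step $m$:

- (a) $g_i(Y_m)\ne f(Y_m)$ for every $i\in\{i_1,\dots,i_m\}\cup J_{m+1}\cup\dots\cup J_n$;
- (b) $|Y_m\cap T_{i_l}|\le j-1$ for every $l\le m$.

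Both hold for $m=0$. For $m=n$ they say that $(Y_n,\{i_1,\dots,i_n\})$ is the required state.

**Finding a constant cube.** At step $m$, write $Y=Y_{m-1}$. For each $i\in J_m$, (a) and (2) give $|Y\cap T_i|\ge a+1$. Choose distinct $x_{i,1},\dots,x_{i,a+1}\in Y\cap T_i$. All chosen elements are distinct because the $T_i$ are disjoint. For $I\subseteq J_m$ and $L\subseteq[a+1]$, put
$$D(I,L)=\{x_{i,\ell}:i\in I,\ \ell\in L\}.$$

Call the following responses *protected*: $f$, the earlier choices $g_{i_1},\dots,g_{i_{m-1}}$, and all $g_i$ with $i\in J_{m+1}\cup\dots\cup J_n$. There are at most $n+\sum_{l>m}\nu_l$ of them. For each protected $\varphi$ and each $L$, consider the response on $J_m$ given by
$$I'\ \longmapsto\ \varphi\big(Y\setminus D(J_m\setminus I',L)\big).$$
It is the minor of $\varphi$ with base $Y\setminus D(J_m,L)$ and blocks $D(\{i\},L)$, so it lies in $\mathcal U_a$. By the choice of $\nu_m$, Lemma 9(1) applies to all these minors together. It gives a nonempty $I\subseteq J_m$ such that
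$$\varphi\big(Y\setminus D(I,L)\big)=\varphi(Y)\quad\text{for every protected $\varphi$ and every }L\subseteq[a+1].\tag{4}$$

**Moving one disagreement down.** The sets $Y\setminus D(I,L)$ are the vertices of an $(a+1)$-cube with blocks $D(I,\{\ell\})$ and top $Y$. By (4), $f$ is constant on this cube.

Pick any $i_m\in I$. Suppose $g_{i_m}$ agreed with $f$ at every proper vertex. Then (1) would give $g_{i_m}(Y)=f(Y)$, contrary to (a). Hence there is a nonempty $L$ for which $g_{i_m}$ and $f$ differ at
$$Y_m:=Y\setminus D(I,L).$$
By (4), the protected responses keep their values, so (a) holds after step $m$. At least one element of $Y\cap T_{i_m}$ has been removed, so (b) holds as well. ∎

### A.3 Proof of Lemma 4

We process $W_t,W_{t-1},\dots,W_1$ in that order and maintain a cube $(A;P_1,\dots,P_m)$ with three properties:

- $A$ contains every unprocessed member of the chain;
- $|P_l|<\rho(2^l)$ for every $l\le m$;
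- $f$ and $g$ differ at the top of the cube and agree at all its proper vertices.

Initially $A=[k]$ and $m=0$. By Lemma 9(3), we always have $m<R$.

Consider $W_i$. If $f$ and $g$ differ at $W_i\cup P_I$ for some $I\subseteq[m]$, leave the cube unchanged.

Otherwise, apply Lemma 9(2) to the $2^{m+1}$ responses
$$Y\mapsto f(W_i\cup P_I\cup Y),\qquad Y\mapsto g(W_i\cup P_I\cup Y)\qquad(I\subseteq[m])$$
on the set $A\setminus W_i$. We obtain $P_{m+1}\subseteq A\setminus W_i$, of size less than $\rho(2^{m+1})$, such that
$$\varphi(W_i\cup P_I\cup P_{m+1})=\varphi(A\cup P_I)\qquad\text{for }\varphi\in\{f,g\}\text{ and }I\subseteq[m].$$
Replace the cube by $(W_i;P_1,\dots,P_{m+1})$. Its parts are disjoint because $W_i\cup P_{m+1}\subseteq A$. At vertices omitting the new block, $f$ and $g$ agree by the case assumption. At vertices using it, they reproduce their values on the old cube. They therefore differ only at the new top, and all three properties persist.

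In either case, $f$ and $g$ differ at $W_i\cup P_I$ for some union $P_I$ of current blocks. Blocks are never changed or removed. Every index $i$ is thus served by one of at most $2^R$ unions of the final blocks. Each union has size at most $\sigma$, and one of them serves at least $2^{-R}t$ indices. ∎

### A.4 Proof of Theorem 2

The true response is consistent with all values obtained, so any returned value is correct. For the analysis, let the rounds continue forever. Let $\tau$ be the first round after which $[k]$ is resolved, and let $\Omega_t$ be the total weight after round $t$. Then $\Omega_0\le(k+1)^\sigma$.

**The total weight grows slowly.** Condition on the first $t-1$ rounds. Let $K_0$ be an additional independent draw from the distribution of $K_1,\dots,K_N$. The conditional expectation of $\Omega_t/\Omega_{t-1}$ is
$$1+\mathbb P(W_t\cup K_0\text{ is unresolved after round }t).$$
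Put $E=(K_0\cup\dots\cup K_N)\setminus W_{t-1}$, and define the minor $f'(Y)=f(W_{t-1}\cup Y)$ on $E$. For $0\le l\le N$, let $T_l$ consist of the elements of $E$ that occur in draw $l$ and in no other draw. These sets are disjoint and have size at most $\sigma$. Moreover,
$$W_{t-1}\cup E=W_t\cup K_0,\qquad E\setminus W_t=T_0.$$

Suppose $W_t\cup K_0$ is unresolved. Then some consistent $g\in\mathcal U_a$ differs from $f$ there. Step 2 has obtained $f(W_{t-1}\cup Y)$ for every $Y\subseteq E$ with $|Y\cap T_0|\le a$. The minor $Y\mapsto g(W_{t-1}\cup Y)$ therefore shows that $T_0$ is critical for $f'$.

Critical sets are nonempty, so by Lemma 3 fewer than $M$ indices $l$ have $T_l$ critical. The pair $(E,f')$ is a symmetric function of the $N+1$ independent, identically distributed draws. Hence $T_0$ is critical with probability at most $M/(N+1)\le2^{-R-1}$. It follows that
$$\mathbb E\,\Omega_t\le(k+1)^\sigma\exp(2^{-R-1}t).\tag{5}$$

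**One weight grows quickly.** If $\tau>t$, some $g\in\mathcal U_a$ is consistent with the first $t$ rounds and has $g([k])\ne f([k])$. Any set on which $f$ and $g$ differ was unresolved in every one of those rounds. By Lemma 4, some weight has been doubled at least $2^{-R}t$ times. Thus $\Omega_t\ge\exp(2^{-R}t\log2)$. Since $\log2-1/2>1/8$, Markov's inequality and (5) give
$$\mathbb P(\tau>t)\le(k+1)^\sigma\exp(-2^{-R-3}t).$$
Consequently $\tau$ is almost surely finite, and $\mathbb E\tau^p=O(\log^p(2k))$ for every fixed $p$.

**Reducing the query size.** Round $t$ requests at most $2^{N\sigma}(k+1)^a$ values, on sets of size at most $N\sigma t+a$.

Suppose an exact algorithm finds the full value of any member of $\mathcal U_a$ on $u$ updates, using queries of size at most $R$ and at expected cost $O((u+1)^p)$. Answer each request $S$ by running that algorithm on the restriction of $f$ to $S$, with fresh randomness, and pass on only its output. The outputs are exact, so the analysis above is unchanged. The total expected cost is
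$$O\Big(k^a\,\mathbb E\sum_{t\le\tau}t^p\Big)=O\big(k^a\log^{p+1}(2k)\big).\tag{6}$$

By Lemma 9(2), two members of $\mathcal U_a$ that differ at the full set also differ on a set of size less than $R$. Querying all such sets is therefore an exact algorithm with $p=R$. Equation (6) turns it into one of cost $O(k^a\log^{R+1}(2k))=O((k+1)^{a+1})$. Applying (6) again, now with $p=a+1$, proves the theorem. ∎

## B COMPLETE COST BOUNDS

### B.1 Upper bounds in Theorem 5 and Corollary 6

Partition $[k]$ into $n=\lceil k/\lfloor s/b\rfloor\rceil\le3bk/s$ blocks of size at most $\lfloor s/b\rfloor$. On a fresh task, apply Theorem 2 to the minor with these blocks and empty base. This minor lies in $\mathcal F\subseteq\mathcal U_a$.

By (3), each query on at most $R$ blocks can be answered from at most $2^R$ queries on at most $b$ blocks. Those queries contain at most $s$ updates. Since $b<R$, we recover $f_Z([k])$ at expected cost $O((k/s)^a\log^{a+2}(2k/s))$, with a constant depending only on $a$ and $q$.

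The recovered gains are independent, lie in $[-1,1]$ and have mean $\mu$. By Hoeffding's inequality, averaging $\lceil2\epsilon^{-2}\log(2/\delta)\rceil$ of them suffices.

For the corollary, let $j$ attain $G$ and use $s=\max\{j,b\}$. Each query costs at most $c_s$, and $c_s(k/s)^a\le(c_b/c_a)G$.

### B.2 Lower bounds with adaptive task reuse

We use the testing argument of Anonymous (2026, Appendix C.4). Consider two allowed laws whose gains differ by $3\epsilon$. Suppose that, after every history, the next observation has conditional KL divergence at most $\kappa$ times its price.

The chain rule on finite prefixes and monotone convergence bound the divergence of the stopped transcripts by $\kappa\,\mathbb E_0[\text{cost}]$. An $\epsilon$-accurate estimate distinguishes the laws. Data processing therefore gives
$$\mathbb E_0[\text{cost}]\ge\frac{\mathrm{kl}(1-\delta,\delta)}{\kappa}=\Omega\Big(\frac{\log(1/\delta)}{\kappa}\Big).\tag{7}$$
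The bound remains valid if we reveal extra information when bounding the divergence. We also use $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$.

Let a unanimity of order $a$ in $\mathcal F$ have proper value $y$ and top value $y'$. Define a law with parameter $p$ as follows. With probability $1-p$, the task has constant response $y$. Otherwise it draws a uniform $a$-subset $H\subseteq[k]$, and responds $y'$ when $H\subseteq S$ and $y$ elsewhere. All these responses are minors of the unanimity. The gain is $p(y'-y)$. Compare
$$p_0=\tfrac14,\qquad p_1=\tfrac14+\Delta,\qquad\Delta=\frac{3\epsilon}{|y'-y|}\le\frac{3\epsilon}{\gamma}\le\frac14.\tag{8}$$

Reveal $H$ when a task first returns $y'$. Later queries on that task carry no information.

Now consider a query $S$ on a task that has so far returned only $y$. Let $x$ be the fraction of $a$-subsets contained in some earlier query on this task. Let $z\le1-x$ be the fraction contained in $S$ and in no earlier query. Tasks are independent, so the conditional probability of the answer $y'$ is
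$$\pi(p)=\frac{pz}{1-px}.$$
Given that answer, $H$ is uniform on the newly covered subsets under both laws. If $z=0$, the divergence is zero. Otherwise
$$\pi(p_1)-\pi(p_0)=\frac{z\Delta}{(1-p_0x)(1-p_1x)}\le4z\Delta,\qquad \frac z4\le\pi(p_1)\le\frac12.$$
The conditional divergence is thus at most $128z\Delta^2\le1152\,z\epsilon^2/\gamma^2$.

For $|S|=j$, we have $z=0$ if $j<a$, and $z\le\binom ja/\binom ka\le(j/k)^a$ otherwise. Hence $z\le(s/k)^a$ in Theorem 5, and $z\le c_j/G$ in Corollary 6. Equation (7) gives both lower bounds. ∎

### B.3 Batch validation

Use the partition of Appendix B.1 and query every union of at most $b$ blocks. By (3), this batch of $O((k/s)^b)$ queries determines the full outcome. Averaging over $O(\Lambda)$ tasks gives the upper bound.

For the lower bound, take $f,g\in\mathcal F_b$ that differ only at $[b]$, where their values are $y$ and $y'$. Each task draws a uniform injection $\iota:[b]\to[k]$. Independently, its response is $S\mapsto g(\iota^{-1}(S))$ with probability $p$, and $S\mapsto f(\iota^{-1}(S))$ otherwise. With the parameters (8), the gains differ by $3\epsilon$.

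Reveal $\iota$ once the batch is fixed. Given $\iota$, the answers are the same under both laws unless some query contains $\iota([b])$. For a batch of $m$ queries, this has probability at most $m(s/k)^b$. The divergence of the batch is therefore at most
$$m(s/k)^b\,\mathrm{kl}(p_0,p_1)\le48\,m(s/k)^b\epsilon^2/\gamma^2.$$
Apply (7), treating each batch as one observation. ∎

### B.4 One candidate per task

**Upper bound.** We adapt the shell interpolation of Anonymous (2026). Let $m(j)$ be the mean of $f_Z(S)-f_Z(\varnothing)$ for a uniform $j$-subset $S$. A monomial of degree $\ell$ averages to $\binom j\ell/\binom k\ell$. Hence $m$ is a polynomial of degree at most $d$, with $m(0)=0$ and $m(k)=\mu$.

Put $h=\lfloor s/d\rfloor$. Lagrange interpolation at $0,h,\dots,dh$ gives
$$\mu=\sum_{i=1}^d\lambda_i\,m(ih),\qquad|\lambda_i|\le(k/h)^d\le(2dk/s)^d.$$
A Boolean function of degree at most $d$ depends on at most $d2^d$ variables (Nisan & Szegedy, 1994). A uniform set of size at most $s$ therefore changes the parent outcome with probability at most $d2^ds/k$.

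Sampling each of the $d$ sizes on its own fresh task gives an unbiased estimate of $\mu$ with variance $O((k/s)^{2d-1})$. The median-of-means estimator attains the stated cost.

**Lower bound.** Restrict a member of degree $d$ to the variables of a top-degree monomial. This gives $f\in\mathcal F_d$ for which
$$\theta=\sum_{I\subseteq[d]}(-1)^{d-|I|}f(I)$$
is a nonzero integer. Write $y=f(\varnothing)$. For $0\le\eta\le1$, mix the following three kinds of task equally:

1. The response is constantly $y$.
2. The response differs from $y$ exactly when one uniformly chosen update is present.
3. Draw $I\subseteq[d]$ with probability $2^{-d}(1+\eta(-1)^{d-|I|})$, and an independent uniform injection $\iota:[d]\to[k]$. The response is $S\mapsto f(I\cap\iota^{-1}(S))$.

All these responses are minors of $f$ with parent value $y$. For the second kind, use as the only nonempty block a set on which $f$ differs from $y$.

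The sum $\sum_I(-1)^{d-|I|}f(I\cap J)$ equals $\theta$ when $J=[d]$. Otherwise it vanishes, by pairing terms along an element outside $J$. Therefore
$$\mathbb E_\eta f_Z(S)-\mathbb E_0f_Z(S)=\frac{\eta\theta}{3\cdot2^d}\,\mathbb P\big(\iota([d])\subseteq S\big).$$
Choose $\eta=9\cdot2^d\epsilon/|\theta|\le1$, so that the gains differ by $3\epsilon$.

For $|S|=j\ge1$, the probabilities of an answer other than $y$ differ by at most $3\epsilon(j/k)^d$. The first two kinds of task keep both probabilities in $[j/(3k),2/3]$. Each query is on a new task, so its divergence is at most
$$81\epsilon^2(j/k)^{2d-1}\le81\epsilon^2(s/k)^{2d-1}.$$
Apply (7).

If $d=\infty$, the same argument applies to members of arbitrarily large degree $d'$, whenever $k\ge d'$ and $\epsilon\le2^{-d'}/9$. Choosing $2d'-1>C$ and letting $k$ grow rules out a bound $Ck^C\Lambda$. ∎

### B.5 The sign test

An estimate within $\epsilon/2$ decides the sign when $|\mu|\ge\epsilon$, so all upper bounds transfer.

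For the lower bounds, suppose the model is binary and is preserved by exchanging success and failure. Each construction above uses two laws $\mathcal L_0,\mathcal L_1$ with one fixed parent value. Mix each of them equally with the complemented version of $(\mathcal L_0+\mathcal L_1)/2$. The gains become $\pm3\epsilon/4$. The added tasks are recognizable from their parent outcome and carry no information. After rescaling $\epsilon$, the lower bounds hold for the sign test too.

## C THE EXAMPLES

**Proof of Proposition 8.** A cube that yields a unanimity has nonempty blocks, so a unanimity of order $w$ belongs to $\mathcal U_w$. A unanimity of larger order has one of order $w+1$ as a minor, obtained by moving updates into the base. Hence $a=w$.

Choose a uniformly random binary response $g$ on $[n]$. There are at most $(w+3)^n$ cubes with $w+1$ nonempty blocks. On each, $g$ is constant on the proper vertices with probability $2^{2-2^{w+1}}$. Since
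$$n\log_2(w+3)+2\le2^w+2<2^{w+1},$$
a union bound lets us fix $g$ that is constant on the proper vertices of no such cube.

Split $[k]$ into $n$ classes, each of size at least $\lfloor k/n\rfloor$. Define $f(S)$ as follows:

- If $S$ contains two updates from one class, put $f(S)=1$.
- If $S$ contains exactly one update from every class, choose $f(S)$ arbitrarily.
- Otherwise, let $f(S)$ be the value of $g$ on the set of classes that $S$ meets.

Suppose some $(w+1)$-cube yields a unanimity of $f$. If its top contains two updates from one class, these involve at most two of its $w+1\ge3$ blocks. Some proper vertex then contains both and shares the value $1$ with the top, a contradiction. Otherwise the cube projects injectively to a cube on $[n]$. On the proper vertices $f$ agrees with $g$, which is not constant there. This is again a contradiction, so $f\in\mathcal U_w$.

There are at least $\lfloor k/n\rfloor^n$ free bits in the definition of $f$, which gives the count. For $k=n$, the two resulting responses differ only at the full set, so $b\ge n$. ∎

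**The other rows of Table 1.** Taking minors does not raise degree. The AND of $w$ updates has degree $w$, so Proposition 1 gives $a=b=d=w$ for the degree-$w$ model. The same argument with degree one covers additivity.

Under saturation, a block is effective when it contains an effective update, and an effective update in the base makes the minor constant. The model is therefore closed. The parent and singletons determine a response, so $a=b=1$.

For lists of sufficient sets, a minor replaces each attainable listed set by the collection of blocks it meets. The model is closed, sets of size at most $w$ determine a response, and the AND of $w$ updates is allowed. Hence $a=b=w$.

Under priority, each effective update has a rank and a binary label, and the parent outcome stands when none is present. A block acts as its highest-ranked effective member, and the base disables lower-ranked updates, so the model is closed. The top value of a 2-cube equals the value at $A\cup P_1$ or at $A\cup P_2$, so $a=1$. Every priority response has an update whose presence forces its full value. Two responses with different full values thus differ on a set of size at most two. The responses $x_1$ and $x_1\wedge\neg x_2$ differ only at the full set, so $b=2$.

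The last three models and $\mathcal U_w$ contain the OR of any number of updates, so they have $d=\infty$. Thresholded additive scores are closed under minors and include every AND, so all three of their orders are infinite.
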